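# A LAGRANGIAN PENALTY METHOD WITH OPTIMAL LINEAR RATE FOR MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Muu and Oettli for coercive monotone variational inequalities needs a condition on the penalized problem at a critical parameter. We remove it by averaging two approximate solutions of penalized problems. For large $k$, gap and constraint violation after $k$ subproblems are at most $2^{-k+o(k)}$, with no constraint qualification. A vanishing Tikhonov term makes coercivity unnecessary, the gap being then taken over bounded sets. In a suitable equivalent norm it gives strong convergence to the least-norm solution, if a solution exists and Slater's condition or a weaker Hölder condition holds. We also determine exactly the worst-case number of unregularized penalized subproblems needed for a given accuracy.

**Key words.** Lagrangian penalty function, equilibrium problem, monotonicity, strong convergence, complexity.

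## 1. Introduction.

A penalty method trades one constrained problem for many simpler ones, so it matters both when the trade succeeds and how many subproblems it takes. We study these two questions for the problem

$$x^*\in C,\quad f(x^*,y)\ge 0\quad\forall y\in C, \tag{P}$$

where $f$ is monotone, $C=\{x\in M: p(x)\le 0\}$, and $M$ is a closed convex set in a reflexive Banach space. Monotone operator inequalities, convex programs and convex-concave saddle point problems have this form. The convex function $p$ may be negative on $C$. The penalized problem with parameter $t>0$ is

$$x\in M,\quad tf(x,y)+p(y)-p(x)\ge 0\quad\forall y\in M. \tag{$P_t$}$$

Let $t(0)$ be the supremum of those $t$ for which $(P_t)$ has a solution in $C$. Muu and Oettli [10, Theorem 3.1] assume that $f$ is coercive and $p$ is bounded below. They generate a bounded sequence of approximate solutions of problems $(P_t)$, whose weak cluster points solve (P) provided that

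$$p \text{ vanishes at every solution of } (P_{t(0)}),\quad\text{if } 0<t(0)<\infty. \tag{1.1}$$

This condition already excludes simple linear programs. Take $M=[-1,1]$, $p(x)=x$ and $f(x,y)=x-y$. The only solution of (P) is $0$, yet every $(P_t)$ is solved by $1$ or $-1$. To dispense with (1.1) one must therefore allow iterates which are not themselves solutions of subproblems.

We obtain the following improvements.

- With the same subproblems and the other assumptions of [10], condition (1.1) is not needed. Moreover, for large $k$ the error after $k$ subproblems is at most $2^{-k+O(\sqrt k\log k)}$ (Theorem 3.1).
- With a vanishing Tikhonov term, coercivity and the lower bound on $p$ are not needed either, and the rate persists for the gap over bounded sets. For solvable problems satisfying Slater's condition or a Hölder condition, and for a suitable norm, the whole sequence converges strongly. Some such condition is unavoidable (Proposition 3.1).
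- The worst-case number of problems $(P_t)$ needed for a given accuracy has a closed form (Theorem 4.1). The factor $1/2$ per subproblem cannot be improved, even with constants depending on the problem (Proposition 4.1).

Several ingredients are known. Averaging solutions of Lagrangian subproblems goes back to Dantzig and Wolfe [5]; for variational inequalities see [4, 9]. The closest quantitative results come from accuracy certificates [11]. In [7] these give a linear rate for convex programs with inexact subproblems, under Slater's condition and with a known bound on a multiplier. Searches over multipliers for smooth programs appear in [14, 16]. Thus a linear rate as such is not new. The regularization is that of Tikhonov and Browder [3]. Konnov [8] combines regularization with penalties and proves weak and strong convergence under weak coercivity conditions, also for nonmonotone problems, which we do not treat. First-order bounds such as those in [15] count evaluations of Lipschitz operators, a different measure of cost.

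To our knowledge the exact count of subproblems is new. So is the attainment of the optimal factor together with strong convergence, without coercivity, smoothness or a bound on a multiplier.

Section 2 contains the assumptions and the basic inequalities. The algorithm and its convergence are treated in Section 3, and optimality in Section 4.

## 2. Setting and Auxiliary Results.

Let $X$ be a reflexive real Banach space, $M\subset X$ closed and convex, $f:M\times M\to\mathbb R$ and $p:M\to\mathbb R$. We always assume:

- (i) For all $x,y\in M$ we have $f(x,x)=0$ and $f(x,y)+f(y,x)\le0$. The function $f(x,\cdot)$ is convex and lower semicontinuous, and $\tau\mapsto f(\tau x+(1-\tau)y,x)$, $0\le\tau\le1$, is upper semicontinuous at $0$.
- (ii) $p$ is convex and lower semicontinuous, and $C\neq\emptyset$.

The standing assumptions of [10] consist of these and the following one.

- (iii) $p$ is bounded below, and $f$ is coercive: for some $a\in C$, $f(x,a)\to-\infty$ as $\|x\|\to\infty$, $x\in M$.

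*Slater's condition* means that $p(b)<0$ for some $b\in M$.

We treat two variants at once. In the *plain variant* we assume (iii) and put $h:=0$. In the *regularized variant* we do not assume (iii) and put $h:=\|\cdot\|^2$. For $\lambda>0$ and $\alpha,\eta\ge0$, let $S(\lambda,\alpha,\eta)$ be the set of $x\in M$ with

$$f(x,y)+\lambda\big(p(y)-p(x)\big)+\alpha\big(h(y)-h(x)\big)\ge-\eta\quad\forall y\in M. \tag{2.1}$$

In the plain variant these are the $t\eta$-solutions of $(P_t)$ in the sense of [10], with $t=1/\lambda$.

A lower semicontinuous convex function on $M$ has a continuous affine minorant. Hence in both variants there are constants $c_0$ and, for each $b\in M$, $c_b$ such that

$$f(x,b)\le-f(b,x)\le c_b(1+\|x\|),\qquad -p(x)\le c_0(1+h(x))\qquad\forall x\in M. \tag{2.2}$$

We use the following existence theorem ([2]; see also [10, Section 2]). If $F$ satisfies (i) and $F(x,b)\to-\infty$ as $\|x\|\to\infty$ for some $b\in M$, then some $x\in M$ satisfies $F(x,\cdot)\ge0$ on $M$. For $\alpha>0$ the left side of (2.1) is such an $F$. Its coercivity follows from (iii) in the plain variant, and from the affine minorants in the regularized one. So $S(\lambda,\alpha,\eta)\ne\emptyset$.

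The first lemma is Minty's, as in [10, Lemma 2.1].

**Lemma 2.1.** A point $z\in C$ solves (P) if and only if $f(y,z)\le0$ for all $y\in C$. In particular the solution set is closed and convex.

**Proof.** Necessity follows from monotonicity. Conversely, for $y\in C$ and $y_\tau:=\tau y+(1-\tau)z$ we have $0\le\tau f(y_\tau,y)+(1-\tau)f(y_\tau,z)\le\tau f(y_\tau,y)$. Divide by $\tau$ and let $\tau\searrow0$. Q.E.D.

The next lemma is a version of the certificate inequality of [7, 11].

**Lemma 2.2.** Let finitely many points $x_i\in S(\lambda_i,\alpha,\eta)$ and weights $w_i\ge0$ with sum $1$ be given. Put

$$z:=\sum w_ix_i,\quad \bar\lambda:=\sum w_i\lambda_i,\quad H:=\sum w_ih(x_i),\quad G:=-\sum w_i\lambda_ip(x_i).$$

Then $h(z)\le H$, $p(z)\le\sum w_ip(x_i)$, and

$$f(y,z)\le\bar\lambda p(y)+\alpha(h(y)-H)+G+\eta\quad\forall y\in M. \tag{2.3}$$

**Proof.** By (2.1) and monotonicity, $f(y,x_i)\le\lambda_i(p(y)-p(x_i))+\alpha(h(y)-h(x_i))+\eta$. Take the weighted sum and use convexity. Q.E.D.

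The following estimate lets us reuse $\bar\lambda$ after the regularization and the tolerance have changed.

**Lemma 2.3.** In Lemma 2.2 suppose that $z\in C$, $\alpha>0$ and $\eta\le\alpha$. Put $\Delta:=\max\{0,\,G/\alpha-H/2\}$. If $\alpha'\le\alpha/2$ and $\eta'\le\alpha$, then every $x\in S(\lambda,\alpha',\eta')$ satisfies

$$(\lambda-\bar\lambda)\,p(x)\le\alpha\big(h(x)+2+\Delta\big).$$

**Proof.** Inequality (2.1) with $y=z$ gives $f(x,z)\ge\lambda p(x)-\alpha H/2-\alpha$. Inequality (2.3) with $y=x$ gives $f(x,z)\le\bar\lambda p(x)+\alpha h(x)-\alpha H+G+\alpha$. Combine the two. Q.E.D.

We say that a solution $x^*$ of (P) satisfies the *Hölder condition* if there are $c,\rho>0$ and $0<\gamma\le1$ with

$$f(x^*,x)\ge-c\,p(x)^\gamma\quad\text{for all } x\in M\setminus C \text{ with } \|x-x^*\|\le\rho. \tag{2.4}$$

This holds if $x^*$ has a Lagrange multiplier. It also holds if, near $x^*$, the function $f(x^*,\cdot)$ is Lipschitz and $\operatorname{dist}(x,C)=O(p(x)^\gamma)$ on $M\setminus C$.

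**Lemma 2.4.** Let $p(b)<0$, let $x^*$ solve (P), and put $\lambda^*:=f(x^*,b)/|p(b)|$. Then $f(x^*,x)\ge-\lambda^*p(x)$ on $M\setminus C$. Thus Slater's condition implies (2.4).

**Proof.** The point $(|p(b)|x+p(x)b)/(|p(b)|+p(x))$ lies in $C$. Convexity of $f(x^*,\cdot)$ therefore gives $0\le|p(b)|f(x^*,x)+p(x)f(x^*,b)$. Q.E.D.

**Lemma 2.5.** If the solution $x^*$ satisfies (2.4), then for $\lambda\ge c$ and $z\in M\setminus C$,

$$f(x^*,z)+\lambda p(z)\ge-c\,(c/\lambda)^\gamma\big(1+\|z-x^*\|/\rho\big).$$

**Proof.** Put $R:=1+\|z-x^*\|/\rho$, $x:=x^*+(z-x^*)/R$ and $v:=p(z)/R$. By convexity, $p(x)\le v$ and $f(x^*,z)\ge Rf(x^*,x)\ge-Rcv^\gamma$; the last step is trivial if $x\in C$. So the left side is at least $R(\lambda v-cv^\gamma)$. The bracket is nonnegative for $v\ge1$ and for $c/\lambda\le v\le1$. For $v\le c/\lambda$ it is at least $-c(c/\lambda)^\gamma$. Q.E.D.

## 3. The Algorithm and its Convergence.

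The algorithm works in stages. Each stage locates a sign change of $p$ on a grid of multipliers. The grid is fine near the previous multiplier and widens geometrically, in the spirit of unbounded search [1]. No constant of the problem has to be known.

**Algorithm.**

Put $\alpha_0:=1$ and, for $j\ge1$,

$$\alpha_j:=2^{-j^2},\qquad \eta_j:=\alpha_j/j,\qquad \theta_j:=\eta_j/\alpha_{j-1},\qquad S_j(\lambda):=S(\lambda,\alpha_j,\eta_j).$$

Step 1. [Start] Set $U:=2$, $\bar\lambda_0:=1$, $j:=1$.

Step 2. [Test of the upper bound $U$] Select $x\in S_j(U)$.

- 2a) If $p(x)\le0$, set $A:=0$, $B:=U$, $x_B:=x$, and go to Step 3.
- 2b) If $p(x)>0$ and $U<2^{j^3}$, replace $U$ by $U^2$ and repeat Step 2.
- 2c) If $p(x)>0$ and $U\ge2^{j^3}$, set $z^j:=x$, $\bar\lambda_j:=U$, and begin stage $j+1$ at Step 2.

Step 3. [Bisection] Let $\Gamma_j$ consist of $0$, $U$, and those of the numbers

$$\bar\lambda_{j-1}\pm\alpha_{j-1}\big((1+\theta_j)^i-1\big),\qquad i=0,1,2,\dots,$$

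which lie in $[0,U]$. While $\Gamma_j\cap(A,B)$ is nonempty, take a median element $\lambda$ of it and select $x\in S_j(\lambda)$. If $p(x)>0$, set $A:=\lambda$, $x_A:=x$. Otherwise set $B:=\lambda$, $x_B:=x$.

Step 4. [Averaging] If $A=0$, put $w_A:=0$, $w_B:=1$, and omit all terms containing $x_A$. Otherwise choose $w_A,w_B\ge0$ with $w_A+w_B=1$ and $w_Ap(x_A)+w_Bp(x_B)=0$. Set

$$z^j:=w_Ax_A+w_Bx_B,\qquad\bar\lambda_j:=w_AA+w_BB,$$

and begin stage $j+1$ at Step 2.

**Remark.** Step 4 always yields $z^j\in C$. Since $0<\bar\lambda_{j-1}\le U$, the number $\bar\lambda_{j-1}$ belongs to $\Gamma_j$. In Step 4 the numbers $A,B$ are neighbours in $\Gamma_j$, so one of the following holds:

$$\begin{aligned}&\bar\lambda_{j-1}\le A\quad\text{and}\quad B-A\le\theta_j(A-\bar\lambda_{j-1}+\alpha_{j-1}),\\ &B\le\bar\lambda_{j-1}\quad\text{and}\quad B-A\le\theta_j(\bar\lambda_{j-1}-B+\alpha_{j-1}).\end{aligned} \tag{3.1}$$

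We write $H_j,G_j,\Delta_j$ for the quantities of Lemmas 2.2 and 2.3 belonging to $z^j$, and put $p^+:=\max\{p,0\}$.

**Claim 1.** The first $j$ stages use at most $j^2+O(j\log(j+1))$ subproblems, with an absolute constant.

**Proof.** Up to stage $j$ we have $U\le2^{2j^3}$, so 2b) has occurred at most $\log_2(2j^3)$ times. The number of points in $\Gamma_j$ is at most

$$4+2\,\frac{\ln(1+U/\alpha_{j-1})}{\ln(1+\theta_j)}=O(j^3/\theta_j)=O(j^44^j).$$

Hence Step 3 uses at most $2j+O(\log(j+1))$ subproblems in stage $j$. Sum over the stages. Q.E.D.

**Claim 2.** We have $p^+(z^j)=O(2^{j^2-j^3})$. Under Slater's condition, 2c) occurs only finitely often. If in addition (P) is solvable, then $U$ stays bounded.

**Proof.** Fix $b\in C$, with $p(b)<0$ if possible. Let $x\in S_j(U)$ and $p(x)>0$. By (2.1) with $y=b$ and (2.2),

$$U\big(p(x)-p(b)\big)\le c_1(1+\|x\|)-\alpha_jh(x),\qquad c_1:=c_b+h(b)+1. \tag{3.2}$$

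In the regularized variant the right side is at most $c_1+c_1^2/(4\alpha_j)$. In the plain variant, (2.1) gives $f(x,a)\ge-1$, so $\|x\|$ and the right side are bounded. In both cases $U(p(x)-p(b))=O(2^{j^2})$. As $U\ge2^{j^3}$ in case 2c), the first two assertions follow.

For the third it suffices to bound the values of $U$ at which $p(x)>0$ occurs. In the plain variant (3.2) does so. In the regularized variant take $x^*$ and $\lambda^*$ from Lemma 2.4. If $U\ge\lambda^*$, then (2.1) with $y=x^*$ and monotonicity give

$$\alpha_j\big(h(x)-h(x^*)\big)\le\eta_j-f(x^*,x)-Up(x)\le\eta_j.$$

So $\|x\|$ is bounded, and (3.2) again bounds $U$. Q.E.D.

**Claim 3.** There is $\kappa\ge1$ such that for all large $j$ and all $y\in C$,

$$f(y,z^j)+\bar\lambda_jp^+(z^j)+\alpha_j(1-\kappa/j)\,h(z^j)\le\alpha_j\big(h(y)+\kappa/j\big). \tag{3.3}$$

**Proof.** If stage $j$ ends in 2c), then $G_j=-\bar\lambda_jp^+(z^j)$, and (2.3) gives (3.3) for any $\kappa\ge1$. Suppose that it ends in Step 4. By (2.3) and $h(z^j)\le H_j$, it is enough to prove that for large $j$

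$$G_j/\alpha_j\le(\kappa-1)(1+H_j)/j. \tag{3.4}$$

Put $m:=-w_Bp(x_B)\ge0$. Then $G_j=(B-A)m$, also when $A=0$. If $p\ge0$ on $M$, then $m=0$ and (3.4) holds.

Otherwise Slater's condition holds. By Claim 2, all stages from some index on end in Step 4, so Lemma 2.3 applies to $z^{j-1}$ for large $j$. In the first case of (3.1) we have $A>0$ and

$$(A-\bar\lambda_{j-1})m=w_A(A-\bar\lambda_{j-1})p(x_A)\le\alpha_{j-1}(H_j+2+\Delta_{j-1}).$$

In the second case $(\bar\lambda_{j-1}-B)m=w_B(B-\bar\lambda_{j-1})p(x_B)$ has the same bound. Moreover $m\le c_0(1+H_j)$ by (2.2). Multiply (3.1) by $m$ and use $\theta_j\alpha_{j-1}=\alpha_j/j$. With $c_2:=c_0+2$ we obtain

$$G_j/\alpha_j\le\big(c_2(1+H_j)+\Delta_{j-1}\big)/j. \tag{3.5}$$

For $j\ge2c_2$ the term $c_2H_j/j$ is at most $H_j/2$, and so

$$\Delta_j\le(c_2+\Delta_{j-1})/j\le(1+\Delta_{j-1})/2.$$

Hence $\{\Delta_j\}$ is bounded, and (3.5) implies (3.4). Q.E.D.

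Call the norm of $X$ *suitable* if it is strictly convex and if weak convergence together with convergence of the norms implies strong convergence. The norms of Hilbert spaces and of $L^r$, $1<r<\infty$, are suitable. Every reflexive space has an equivalent locally uniformly convex norm [13], and such a norm is suitable.

**Theorem 3.1.** Assume (i) and (ii), and in the plain variant also (iii). Then every run of the algorithm has the following properties.

(a) For all sufficiently large $j$,

$$p(z^j)\le2^{-j^2},\qquad f(y,z^j)\le2^{-j^2}\big(1+h(y)\big)\quad\forall y\in C.$$

If $z^j$ is the last iterate available after $k$ subproblems, then $2^{-j^2}\le2^{-k+O(\sqrt k\log k)}$.

(b) Every weak limit of a subsequence of $\{z^j\}$ solves (P). If $f$ is coercive, the sequence is bounded. If (P) has no solution, then $\|z^j\|\to\infty$.

(c) Under Slater's condition, $z^j\in C$ for all large $j$. If in addition (P) is solvable, the parameters $t=1/\lambda$ of all subproblems are bounded away from $0$.

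(d) In the regularized variant, let the norm be suitable and let (P) be solvable. If the least-norm solution $x^*$ satisfies (2.4), in particular if Slater's condition holds, then $\|z^j-x^*\|\to0$.

**Proof.**

1. The two inequalities in (a) follow from Claims 2 and 3. If $z^j$ is the last iterate after $k$ subproblems, Claim 1 gives $k\le(j+1)^2+O(j\log(j+1))$. Either $j^2\ge k$, or $j<\sqrt k$ and then $j^2\ge k-O(\sqrt k\log k)$. This proves (a). Part (c) is contained in Claim 2.

2. The functions $p$ and $f(y,\cdot)$ are weakly lower semicontinuous. By (a), a weak limit $z$ of a subsequence therefore lies in $C$ and satisfies $f(y,z)\le0$ for all $y\in C$. By Lemma 2.1 it solves (P). If (P) has no solution, reflexivity shows that there is no bounded subsequence.

   Let $f$ be coercive. Choose $R>0$ with $f(y,a)\le-1$ whenever $y\in M$ and $\|y-a\|\ge R$. In case 2c), (2.1) gives $f(z^j,a)\ge-\eta_j-\alpha_jh(a)$, so $\|z^j-a\|<R$ for large $j$.

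   Suppose next that $z^j\in C$ and $\|z^j-a\|\ge2R$. Put $\tau:=R/\|z^j-a\|\le1/2$ and $y:=a+\tau(z^j-a)\in C$. From $0\le(1-\tau)f(y,a)+\tau f(y,z^j)$ we get $f(y,z^j)\ge1$. Since $\|y\|\le\|a\|+R$, this contradicts (a) for large $j$. Thus (b) holds.

3. For (d), put $y=x^*$ in (3.3). If $z^j\in C$, the sum of the first two terms is nonnegative. Otherwise $\bar\lambda_j\ge2^{j^3}$, and Lemma 2.5 applies for large $j$. Since $2^{-\gamma j^3}/\alpha_j\to0$, we obtain in both cases

   $$(1-\kappa/j)\|z^j\|^2\le\|x^*\|^2+o(1)\,(1+\|z^j\|).$$

   Hence $\limsup\|z^j\|\le\|x^*\|$. By (b), each weak limit of a subsequence is a solution of norm at most $\|x^*\|$, and by strict convexity it equals $x^*$. So $z^j\to x^*$ weakly and $\|z^j\|\to\|x^*\|$, which gives strong convergence. Q.E.D.

Condition (2.4) cannot simply be deleted from (d), even if the algorithm is changed. We show this by a resisting oracle argument in the sense of [12].

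**Proposition 3.1.** In Euclidean $\mathbb R^3$ let $M:=[-1,1]^2\times[0,1]$, $h:=\|\cdot\|^2$, $\varphi(x):=x_2-x_3$ and $f(x,y):=\varphi(y)-\varphi(x)$. Consider a deterministic method which produces each iterate $z^j$ after finitely many requests for points of sets $S(\lambda,\alpha,0)$. Suppose that it otherwise sees $p$ only on the convex hull of the points returned. Then for some continuous convex $p$ with $C\neq\emptyset$, and some correct answers, $\{z^j\}$ does not converge to a solution.

**Proof.** Assume the contrary. Put $\ell_n(x):=3^{-n}\big((-1)^nx_1/2-1\big)-x_2$, so that $\ell_n\le\ell_{n+1}\le1$ on $M$. We shall choose $1=\beta_1\ge\beta_2\ge\dots>0$ and use

$$p_n(x):=\max\{x_3^2,\ \beta_1\ell_1(x),\dots,\beta_n\ell_n(x)\}.$$

For $p=p_n$, problem (P) has a unique solution, and its first coordinate is $(-1)^{n+1}$. The answers minimize $\varphi+\lambda p_n+\alpha h$ on $M$. They all have $x_3>0$, because raising $x_3$ from $0$ to $\tau$ changes this function by at most $-\tau+(\lambda+\alpha)\tau^2$.

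Run the method on $p_n$ until a new iterate has its first coordinate within $1/2$ of $(-1)^{n+1}$. Choose $\beta_{n+1}\in(0,\beta_n]$ not exceeding $x_3^2$ for any point returned so far. For $m>n$ we then have $p_m\ge p_n$ on $M$, with equality on the convex hull of these points. So all information given remains correct for $p_m$, and the run can be continued with $p_{n+1}$.

For the same reason the resulting infinite run is correct for $p:=\sup_np_n$. This function is convex and Lipschitz, and $p(0)=0$. But the iterates of this run do not converge. Q.E.D.

## 4. Optimality.

For $K,Q>0$ let $\mathcal P(K,Q)$ be the class of problems which satisfy (i)–(iii) with $f(\cdot,a)\le K$ and $p\ge-Q$ on $M$. By (2.2) and coercivity, every problem admitted in [10] lies in such a class. We call $z\in M$ an *$(\epsilon,\delta)$-solution* if

$$f(y,z)\le\epsilon\quad\forall y\in C,\qquad p(z)\le\delta.$$

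Fix a tolerance $\eta\ge0$. A *method* chooses values $\lambda>0$ adaptively, and for each a solver returns some point of $S(\lambda,0,\eta)$. The method may know $K$, $Q$, $M$ and $p$ completely. It may inspect $f$ freely on the convex hull of the points returned, and its output may be any point. The lower bounds below concern this model; they do not cover other subproblems, such as augmented Lagrangian ones.

**Theorem 4.1.** Let $\epsilon>\eta$ and $\delta>0$. Put

$$e:=\frac{\epsilon-\eta}{K+\eta},\qquad d:=\frac\delta Q,\qquad \nu:=\frac{\ln e-\ln d}{\ln(1+e)-\ln(1+d)},$$

with $\nu:=1+1/e$ if $d=e$. The least number of subproblems with which a method can guarantee an $(\epsilon,\delta)$-solution, for every problem in $\mathcal P(K,Q)$ and every solver, is exactly

$$\lceil\log_2\nu\rceil.$$

A randomized method using at most $N$ subproblems succeeds with probability at most $2^N/\nu$ for some problem in $\mathbb R^6$ and some solver.

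**Proof.**

1. *Normalization.* Dividing $f$ by $K+\eta$ and $p$ by $Q$, we may assume $K+\eta=Q=1$. Then $e=\epsilon-\eta$ and $d=\delta$. Put

   $$\lambda(s):=\frac{1-s}s\quad(0<s<1),\qquad \phi(s):=\frac{(1+e)s+d}{1+d},\qquad n:=\lceil\nu\rceil.$$

   We have $\phi(s)>s$ on $[0,1]$. Passing from $s$ to $\phi(s)$ multiplies $d+(e-d)s$ by $(1+e)/(1+d)$. If $d=e$, then $\phi(s)=s+e/(1+e)$. In either case the $i$-th iterate satisfies $\phi^i(0)\ge1$ if and only if $i\ge\nu$. In particular $n\ge2$.

2. *Upper bound.* Let $s_i:=\phi^i(0)$ for $0\le i<n$, and $s_n:=1$. Call $s_0$ feasible and $s_n$ infeasible. An interior $s_i$ is tested by solving the subproblem for $\lambda(s_i)$, and is called feasible if the answer lies in $C$. After at most $\lceil\log_2n\rceil=\lceil\log_2\nu\rceil$ tests, bisection finds neighbours $s<s'\le\phi(s)$ with $s$ feasible and $s'$ infeasible.

   To an answer $x$ for $\lambda$ assign the vector $(p(x),-\lambda p(x))$. By Lemma 2.2 it suffices to find a convex combination of these vectors in $T:=(-\infty,d]\times(-\infty,e]$. We have $p(x)\ge-1$, and (2.1) with $y=a$ gives $\lambda p(x)\le1$. So the vectors belonging to $s$ and $s'$, when these are interior, have the form

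   $$v=\xi\,(-1,\lambda(s)),\qquad v'=\xi'\,(1/\lambda(s'),-1),\qquad 0\le\xi\le1,\quad 0<\xi'\le1.$$

   If $s=0$, then $1/\lambda(s')\le d$ and $v'\in T$. If $s'=1$, then $\lambda(s)\le e$ and $v\in T$. If $\xi=0$, then $v=0\in T$.

   In the remaining case, note that $s'\le\phi(s)$ means $(1+e)s+(1+d)(1-s')\ge1$. Choose $w,w'\ge0$ with sum $1$, $w\le(1+e)s$ and $w'\le(1+d)(1-s')$. Then

   $$\frac w\xi\,v+\frac{w'}{\xi'}\,v'=\Big(\frac{w'}{1-s'}-1,\ \frac ws-1\Big)\in T.$$

   Since $T$ is convex and contains $0$, division by $w/\xi+w'/\xi'\ge1$ gives the required combination.

3. *A family of problems.* We use the convex hull of a lifted monotone graph, a device from the theory of Fitzpatrick functions [6]. Fix $I=[s_-,s_+]\subset(0,1)$. Write points of $\mathbb R^6$ as $x=(l,\pi,u,\chi,\omega,r)$, and put $p(x):=\pi$. For $s\in I$ let

   $$x^-(s):=(\lambda(s),-1,-\lambda(s),1,0,0),\qquad x^+(s):=(\lambda(s),1/\lambda(s),1,0,0,0),$$

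   and $a_s:=(0,0,0,0,1,s)$. Let $M$ be the convex hull of all these points; it is compact. For $\sigma$ in the interior of $I$, let $D_\sigma$ be the convex hull of $a_\sigma$, the points $x^-(s)$ with $s\le\sigma$, and the points $x^+(s)$ with $s\ge\sigma$. Checking these generators shows that on $D_\sigma$

   $$r=\sigma\omega,\qquad\chi\le\sigma(1-\omega-u),\qquad1-\omega-\chi\le(1-\sigma)(1-\omega+\pi). \tag{4.1}$$

   Define

   $$g(x,x'):=\tfrac12\big[u(1+\omega')-u'(1+\omega)+l'\pi-l\pi'\big]+\eta(\omega-\omega').$$

   This function is skew-symmetric and affine in each argument, and $g(x,a_\sigma)=u-\eta(1-\omega)$. Let $L_0$ be a common Lipschitz constant of the functions $g(x,\cdot)+\lambda p$ for $x\in M$ and $0\le\lambda\le\lambda(s_-)$. For $L\ge L_0$ put

   $$f_\sigma(x,y):=g(x,y)+L\operatorname{dist}(y,D_\sigma)-L\operatorname{dist}(x,D_\sigma).$$

   Then $f_\sigma$ satisfies (i), and coercivity is vacuous. If $x\in D_\sigma$, $0\le\lambda\le\lambda(s_-)$, and $\hat y$ is the projection of $y\in M$ onto $D_\sigma$, then

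   $$f_\sigma(x,y)+\lambda p(y)\ge g(x,\hat y)+\lambda p(\hat y)+(L-L_0)\operatorname{dist}(y,D_\sigma). \tag{4.2}$$

   Taking $x=a_\sigma$ and $\lambda=0$ gives $f_\sigma(y,a_\sigma)\le g(\hat y,a_\sigma)\le1-\eta=K$. As $p(a_\sigma)=0$ and $p\ge-1$, the problem lies in $\mathcal P(K,1)$.

   To the request $\lambda(s)$ with $s\in I$, let the solver answer $x=x^-(s)$ if $s\le\sigma$, and $x=x^+(s)$ otherwise. These points satisfy $u=l\pi$. For each generator $x'\ne a_\sigma$ of $D_\sigma$ we therefore get

   $$g(x,x')+l(\pi'-\pi)=\tfrac12(l'-l)(\pi-\pi')\ge0,$$

   because $\pi$ does not increase with $l$ along these generators. For $x'=a_\sigma$ the left side equals $-\eta$. So it is at least $-\eta$ on $D_\sigma$, and by (4.2) the answer is correct.

   For $s<s_-$ the answer $x^-(s_-)$ is correct, since it minimizes $p$ on $M$. For $s>s_+$ the answer $x^+(s_+)$ is correct, since it maximizes $p$ on $M$.

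   On the convex hull of the answers $f_\sigma=g$, and $M$, $p$, $g$ do not depend on $\sigma$. Each request has at most two possible answers. Hence a deterministic method with at most $N$ requests has at most $2^N$ different outputs on the whole family.

4. *Lower bound.* Since $\phi^{n-1}(0)<1$, there are $0<\sigma_1<\dots<\sigma_n<1$ with $\sigma_{i+1}>\phi(\sigma_i)$. Choose $I$ with these points in its interior. We claim that for large $L$ no two of the $n$ problems have a common $(\epsilon,\delta)$-solution.

   An $(\epsilon,\delta)$-solution $z$ for $\sigma$ satisfies $g(a_\sigma,z)+L\operatorname{dist}(z,D_\sigma)\le\epsilon$. If the claim failed, compactness would give two of the values, $\sigma<\sigma'$, and a point $z\in D_\sigma\cap D_{\sigma'}$ with $p(z)\le d$ and $g(a_\sigma,z)\le\epsilon$. Use the equation in (4.1) for both values, the first inequality for $\sigma$, and the second for $\sigma'$. For the coordinates of $z$ this yields

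   $$\omega(\sigma'-\sigma)=0,\qquad(1-\omega)(\sigma'-\sigma)\le-\sigma u+(1-\sigma')\pi. \tag{4.3}$$

   Thus $\omega=0$, $-u\le e$, and $\sigma'-\sigma\le\sigma e+(1-\sigma')d$. This says $\sigma'\le\phi(\sigma)$, a contradiction.

   A deterministic method with at most $N$ requests therefore succeeds on at most $2^N$ of the $n\ge\nu$ problems. This proves the lower bound. Averaging over the $n$ problems gives the randomized statement. Q.E.D.

**Remark.** For $d=e=1/(2^N-1)$ the grid in part 2 is $s_i=i2^{-N}$. So $N$ steps of ordinary bisection in $s$, followed by averaging, give

$$\sup_{y\in C}f(y,z)\le\eta+\frac{K+\eta}{2^N-1},\qquad p(z)\le\frac Q{2^N-1}.$$

Neither bound can be lowered while the other is kept, because $\nu$ is a weighted mean of $1+1/v$ over $v$ between $d$ and $e$. For $2d\le e\le1$ the optimal count is $\log_2(1/e)+\log_2\ln(e/d)+O(1)$. The feasibility tolerance thus enters only doubly logarithmically, although no constraint qualification is assumed.

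The index from which Theorem 3.1(a) holds depends on the problem and the run. Our last result shows that such dependence does not permit a better factor than $1/2$.

**Proposition 4.1.** Let $\eta=0$ and $\epsilon_k:=2^{-k}/k^2$. Let a deterministic method produce a point $z_k$ after each number $k$ of subproblems. Then there are a problem in $\mathcal P(1,1)$ and a solver for which $z_k$ is an $(\epsilon_k,\epsilon_k)$-solution for only finitely many $k$.

**Proof.** Use the family above with $I=[1/3,2/3]$ and $L=L_0+1$. Adding the two inequalities in (4.1) shows that $g(a_\sigma,\cdot)+\lambda(\sigma)p\ge0$ on $D_\sigma$. Let $z$ be an $(\epsilon,\epsilon)$-solution for $\sigma$. Then $-u\le\epsilon$ and $\pi\le\epsilon$, and (4.2) gives $\operatorname{dist}(z,D_\sigma)\le3\epsilon$.

If $z$ is also an $(\epsilon,\epsilon)$-solution for $\sigma'>\sigma$, then (4.1) holds at $z$ for both values up to $O(\epsilon)$, with an absolute constant. The same is then true of (4.3), and adding its two relations gives $\sigma'-\sigma=O(\epsilon)$.

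There are at most $2^k$ possible points $z_k$. So the values of $\sigma$ for which the method succeeds at step $k$ are covered by intervals of total length $O(2^k\epsilon_k)=O(k^{-2})$. By the Borel–Cantelli lemma, almost every $\sigma$ has the asserted property. Q.E.D.
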